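# A Short Proof of the Stackelberg Regret Bound in Newsvendor Pricing Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the Newsvendor pricing game of Liu and Rong, in which a supplier sets a wholesale price, a retailer responds with a retail price and an order, and both learn a linear demand function. Their main theorem bounds the supplier's Stackelberg regret under the LNPG algorithm by $\mathcal O(\sqrt{T\log T})$. Its proof tracks the supplier's optimal price through polynomial approximations of the inverse demand distribution. We compare revenues instead of prices, which reduces the regret analysis to one derivative and one chain of inequalities. The original argument rests on two hypotheses: an interval containing the best response, and linear growth of the design matrix. We prove the bound from each separately, and show that a valid confidence ellipsoid alone does not imply it.

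## 1 Introduction

We consider a supplier who sells repeatedly to a retailer facing unknown, price-dependent demand. The retailer orders before demand is realized, so he is a *Newsvendor* [AHM51]. He also chooses the retail price, which makes him a *price-setting Newsvendor* [Mil59]. The supplier moves first, and her revenue depends on what the retailer believes about the market.

Liu and Rong (2024) model this interaction as a repeated Stackelberg game and propose an optimistic learning algorithm, LNPG. Their main result [LR24, Theorem 5] states that, given a best response lying between a pessimistic and an optimistic order, the supplier's worst-case regret is $\mathcal O(\sqrt{T\log T})$. Their proof solves a tangency problem for the confidence ball and expands the inverse demand distribution in a Taylor series. It then uses the Weierstrass theorem and a lemma on maximizers of concave functions to locate the supplier's price.

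There is no need to locate this price. The supplier maximizes a forecast of her revenue, so she loses at most twice the largest error of that forecast. It therefore suffices to show that the forecast is Lipschitz in the demand parameters.

### 1.1 Key Contributions

1. We prove the bound of [LR24] for the same algorithm and benchmark, without using any of their lemmas. We need no polynomial approximation, concavity, uniqueness of the equilibrium, or self-normalized concentration.
2. We separate the two hypotheses of the original argument. We also remove its cap on orders and its assumed lower bound on the demand density.
3. We give an example with regret $\Omega(T^{2/3})$ under a valid confidence ellipsoid. It explains why some hypothesis is needed, and plays no part in the main proof.

## 2 Model Formulation

**Definitions:** The leader (supplier, she) chooses a wholesale price $a\in\mathcal A\subseteq(0,\infty)$. The follower (retailer, he) chooses a retail price $p$ and an order $b\ge0$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_V=\sqrt{x^\top Vx}$, and $r_t=\sqrt{\log(t)/t}$.

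### 2.1 Repeated Stackelberg Games

**Stackelberg Regret (Leader):** In round $t$ the leader earns $a^tb^t$. If $\mathfrak B(a)$ is the follower's order under perfect information, her regret is

$$R_A^T=\sum_{t=1}^T\Big(\sup_{a\in\mathcal A}a\,\mathfrak B(a)-a^tb^t\Big).\tag{2.1}$$

This is the benchmark analysed in [LR24, Appendix C.4]. Their Eq. (2.4) prints $\mathfrak B(a^t)$ inside the maximum, while their proof uses $\mathfrak B(a)$. Our bounds are uniform over the follower's choices, so they also hold in expectation over his strategy.

### 2.2 Literature Review on Learning in Stackelberg Games

| Source | Setting | Methodology | Leader regret |
|---|---|---|---|
| Cesa-Bianchi et al. (2022) | Informed retailer, exogenous retail price | Explore-then-commit | $\mathcal O(\sqrt T)$ |
| Cesa-Bianchi et al. (2022) | Learning retailer, exogenous retail price | Explore-then-commit against follow-the-leader | $\tilde{\mathcal O}(T^{2/3})$ |
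| Donahue et al. (2024) | Two bandit learners, relaxed benchmark | Decentralized bandit algorithms | $\tilde{\mathcal O}(T^{2/3})$ |
| Liu and Rong (2024) | Price-setting retailer, shared data | LNPG, polynomial approximation | $\mathcal O(\sqrt{T\log T})$ |
| This paper | As in Liu and Rong | LNPG, revenue comparison | $\mathcal O(\sqrt{T\log T})$ |

*Table 1: Regret guarantees for the leader, each under its own assumptions.*

The closest work is [LR24], and we know of no other proof of its theorem. Our tools are standard. Bounding a benchmark by an optimistic forecast is the usual first step for linear bandits [DHK08] [APS11], and the factor of two is the textbook argument for empirical risk minimization. Cesa-Bianchi et al. (2022) derive Lipschitz continuity of the retailer's order from a density lower bound, and [LR24] uses such a bound in a similar way. Controlling least squares through the smallest eigenvalue is classical [LW82] [KZ14]. Our counterexample adapts the idea of an uninformative price from Broder and Rusmevichientong (2012).

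### 2.3 The Newsvendor Pricing Game

Demand at retail price $p$ is observed by both players and equals

$$d=\Gamma_{\theta^*}(p)+\epsilon,\qquad \Gamma_\theta(p)=\max\{0,\theta_0-\theta_1p\},\qquad \epsilon\sim\mathcal N(0,\sigma^2),$$

where $\theta^*\in(0,\infty)^2$ is unknown. Let $F$, $f$ and $Q$ be the distribution function, density and quantile function of $\epsilon$, with $Q(\gamma)=-\infty$ for $\gamma\le0$.

A follower who believes in $\theta$ charges the *riskless price*

$$p_\theta(a)=\frac{\mathcal H(\theta)+a}{2},\qquad \mathcal H(\theta)=\frac{\theta_0}{\theta_1},$$

and orders the demand quantile at the critical fractile $1-a/p_\theta(a)$. The parameter enters this order in three places, and we allow a different estimate in each:

$$q(a;\theta,\theta',\theta'')=\max\Big\{0,\ \Gamma_\theta\big(p_{\theta'}(a)\big)+Q\Big(1-\frac{a}{p_{\theta''}(a)}\Big)\Big\}.\tag{2.2}$$

**Plug-in Orders:** We call (2.2) a *plug-in order over $C$* when $\theta,\theta',\theta''\in C$. As in [LR24, Appendix C.4], the benchmark response is $\mathfrak B(a)=q(a;\theta^*,\theta^*,\theta^*)$.

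## 3 Online Learning Algorithms

### 3.1 Estimation under Uncertainty

We use the regression model of [LR24, Appendix B.2]. Observations have the form $y_s=\langle x_s,\theta^*\rangle+\eta_s$, for example with $x_s=(1,-p^s)$ and $y_s=d^s$ on the linear part of the demand curve. The vector $x_s$ is determined by the past, and $\|x_s\|\le X$. The noise satisfies $\mathbb E[e^{u\eta_s}\mid\text{past}]\le e^{u^2R^2/2}$ for all real $u$. For $\lambda>0$, set

$$V_t=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad \hat\theta^t=V_t^{-1}\sum_{s<t}x_sy_s.$$

The original proof depends on the following condition, imposed in [LR24, Appendix B.3].

**Exploration Hypothesis (E):** There is a constant $c>0$ with $\lambda_{\min}(V_t)\ge ct$ in every round.

**Lemma 3.1. Estimation Error:** *Assume (E) and let $\delta\in(0,1)$. There is a constant $K$ such that $\mathbb P(\|\hat\theta^t-\theta^*\|>Kr_t)\le\delta/t^2$ for every $t\ge2$.* (Proof in Appendix B.)

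### 3.2 The LNPG Algorithm

LNPG optimizes over a confidence ball of radius $\kappa r_t$ [LR24, Eq. (3.5)]. We allow any set $\mathcal C^t$ with

$$\hat\theta^t\in\mathcal C^t\subseteq\{\theta:\|\theta-\hat\theta^t\|\le\kappa r_t\}\qquad(t\ge2).\tag{3.1}$$

Under (E) this includes the ellipsoid $\|\theta-\hat\theta^t\|_{V_t}\le\beta_t$ of [APS11], since $\beta_t/\sqrt{ct}=\mathcal O(r_t)$.

> **Algorithm 1: LNPG [LR24].** In each round $t$:
> 1. Both players compute $\mathcal C^t$, which determines an optimistic order $\bar b_a$ for each $a$.
> 2. The leader plays $a^t\in\arg\max_{a\in\mathcal A}a\,\bar b_a$.
> 3. The follower charges $p^t=(\max_{\mathcal C^t}\mathcal H+a^t)/2$ and orders $\bar b_{a^t}$.

The optimistic order $\bar b_a$ evaluates the Newsvendor quantile at optimistic parameters in $\mathcal C^t$. The pessimistic order $\underline b_a$ uses $\hat\theta^t$ instead [LR24, Eqs. (3.2)–(3.4)]. We only use that **both are plug-in orders over $\mathcal C^t$**, so the rule for selecting the parameters is immaterial. In early rounds, where $\mathcal C^t$ may leave $(0,\infty)^2$, any feasible actions may be played.

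The statement of [LR24, Theorem 5] takes the following as given.

**Interval Hypothesis (B):** In every round, $\mathfrak B(a)\in[\underline b_a,\bar b_a]$ for all $a\in\mathcal A$.

### 3.3 Measuring the Follower's Response

**Lemma 3.2. Stability of Revenue:** *For each compact rectangle $\Theta\subset(0,\infty)^2$ there is a constant $L$ with the following property. If $a>0$, $C\subseteq\Theta$, and $q,q'$ are plug-in orders over $C$ at price $a$, then*

$$aq\le L\qquad\text{and}\qquad a\,|q-q'|\le L\operatorname{diam}C.$$

(Proof in Appendix A.)

**Sketch of Proof:** The quantile function is steep in both tails. The lower tail is cut off because orders are nonnegative. The upper tail is reached only when $a$ is small, and the factor $a$ in the revenue compensates for it.

### 3.4 Stackelberg Regret in the Newsvendor Pricing Game

The worst case in [LR24] allows a follower who is better informed, and hence less optimistic, than the leader expects. We call a follower *admissible* if each $b^t$ is at least $\mathfrak B(a^t)$, or at least some plug-in order over $\mathcal C^t$ at $a^t$. This covers the LNPG follower, the perfectly informed follower, and any choice of orders in $[\underline b_{a^t},\bar b_{a^t}]$.

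**Theorem 1. Stackelberg Regret:** *Let the leader play LNPG against an admissible follower.*

*(a) Under (B), if the follower also plays LNPG, then $R_A^T\le0$.*

*(b) Under (B), if the estimates $\hat\theta^t$ stay in a fixed compact subset of $(0,\infty)^2$, then $R_A^T=\mathcal O(\sqrt{T\log T})$.*

*(c) Under (E), $R_A^T=\mathcal O(\sqrt{T\log T})$ with probability at least $1-\delta$, and also in expectation.*

(Proof in Appendix C.1.)

**Sketch of Proof:** By Lemma 3.2, the forecast $a\bar b_a$ is within $\mathcal O(r_t)$ of the benchmark revenue at every price. It also exceeds the realized revenue by at most $\mathcal O(r_t)$. Its maximizer therefore loses $\mathcal O(r_t)$ in round $t$, and $\sum_{t\le T}r_t\le2\sqrt{T\log T}$.

**Relation to the Original Theorem:** Liu and Rong use both (B) and (E), so part (c) alone contains their theorem. Parts (a) and (b) are deterministic and use neither (E) nor Lemma 3.1. They hold for any benchmark satisfying (B), including the exact best response when it does. The compactness in (b) is implicit in [LR24, Appendix B.4], where a function of the estimates with $\hat\theta_1$ in its denominator is treated as a constant.

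Both hypotheses are real restrictions, and we do not claim that LNPG enforces them. For instance, (E) eventually fails if the vectors $x_t$ converge, since $V_t/t$ then has a singular limit. Nor can the hypotheses be replaced by validity of the confidence set.

**Proposition 3.1. A Valid Ellipsoid Is Not Enough:** *Let $\mathcal C^t$ be the ellipsoid of [APS11], intersected with a known parameter rectangle, and do not require (3.1). Let the follower order the critical quantile at his posted price, under any parameter in $\mathcal C^t$. There is an instance in which, with probability at least $1-\delta$, every $\mathcal C^t$ contains $\theta^*$ and yet LNPG has $R_A^T=\Omega(T^{2/3})$.* (Proof in Appendix C.2.)

## 4 Conclusion

The Stackelberg regret bound for LNPG follows from two facts: the leader maximizes a revenue forecast, and that forecast is Lipschitz in the demand parameters. The argument applies under either hypothesis of [LR24] and for any rule selecting the optimistic parameters. We leave open the regret of LNPG with the ball (3.1) when neither hypothesis is imposed.

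## A Economic Theory

### A.1 Proof of Lemma 3.2

If $a\ge\max_\Theta\mathcal H$, the fractile in (2.2) is nonpositive and every plug-in order is zero. So let $a<\max_\Theta\mathcal H$, and put $M=\max_\Theta\theta_0$. The revenue $aq$ equals

$$g(\mu,p)=a\max\{0,\ \mu+Q(1-a/p)\},\qquad\text{where }\ \mu=\Gamma_\theta(p_{\theta'}(a))\in[0,M],\quad p=p_{\theta''}(a).$$

Since $\mathcal H$ is smooth on $\Theta$, both $\mu$ and $p$ are bounded Lipschitz functions of $(\theta,\theta',\theta'')\in\Theta^3$, uniformly in $a$. The function $g$ is $a$-Lipschitz in $\mu$.

As a function of $p$, $g$ is continuous, and it vanishes until $z=Q(1-a/p)$ reaches $-\mu$. Beyond that point, differentiating $F(z)=1-a/p$ gives

$$0\le\frac{\partial g}{\partial p}=\frac{(a/p)^2}{f(z)}=\frac{(1-F(z))^2}{f(z)}\le\frac1{f(M)}.\tag{A.1}$$

For $|z|\le M$, the last step holds because $f(z)\ge f(M)$. For $z>M$, it follows from $1-F(z)\le e^{-z^2/(2\sigma^2)}=f(z)/f(0)$.

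Hence $g\le p/f(M)$, and $aq$ is a composition of Lipschitz maps whose constants depend only on $\Theta$ and $\sigma$. Both claims follow. $\square$

**Other Noise Distributions:** Normality is used only in (A.1). Suppose instead, as in [LR24, Appendix C.4], that orders are confined to a bounded range on which the forecast demand densities are at least $m>0$. Then the derivative in (A.1) is at most $1/m$, so Lemma 3.2 and Theorem 1 hold unchanged.

## B Online Learning Theory

### B.1 Proof of Lemma 3.1

Let $S_t=\sum_{s<t}\eta_sx_s$. Then $\hat\theta^t-\theta^*=V_t^{-1}(S_t-\lambda\theta^*)$, so (E) gives

$$\|\hat\theta^t-\theta^*\|\le\frac{\|S_t\|+\lambda\|\theta^*\|}{ct}.$$

By successive conditioning, each coordinate $Z$ of $S_t$ satisfies $\mathbb Ee^{uZ}\le e^{u^2R^2X^2t/2}$. Chernoff's bound gives $\mathbb P(|Z|>v)\le2e^{-v^2/(2R^2X^2t)}$. A union bound over the two coordinates shows that

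$$\|S_t\|\le2RX\sqrt{t\log(4t^2/\delta)}$$

with probability at least $1-\delta/t^2$. For $t\ge2$, the estimation error is then at most a constant multiple of $r_t$. $\square$

## C Regret Bounds

### C.1 Proof of Theorem 1

**Part (a):** For every $a\in\mathcal A$, we have $a\mathfrak B(a)\le a\bar b_a\le a^t\bar b_{a^t}=a^tb^t$.

**Parts (b) and (c):** In (b), let $C=\mathcal C^t$. In (c), let $C=\mathcal C^t\cup\{\theta^*\}$, and work on the event that $\|\hat\theta^t-\theta^*\|\le Kr_t$ for all $t\ge2$. By Lemma 3.1, this event has probability at least $1-\delta$.

In both cases $\operatorname{diam}C\le Dr_t$ for a constant $D$. Since $r_t\to0$, there are a fixed round $t_0$ and a fixed compact rectangle $\Theta\subset(0,\infty)^2$, containing $\theta^*$, such that $C\subseteq\Theta$ for all $t>t_0$.

Fix $t>t_0$ and put $\varepsilon_t=LDr_t$. At every price, $\mathfrak B(a)$ lies between two plug-in orders over $C$. In (b) this is hypothesis (B), and in (c) it is itself such an order. By admissibility, $b^t$ is therefore at least some plug-in order over $C$. Lemma 3.2 and the choice of $a^t$ give, for every $a\in\mathcal A$,

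$$a\,\mathfrak B(a)\ \le\ a\,\bar b_a+\varepsilon_t\ \le\ a^t\,\bar b_{a^t}+\varepsilon_t\ \le\ a^tb^t+2\varepsilon_t.\tag{C.1}$$

Any round costs at most $\sup_a a\mathfrak B(a)\le L$. Summing over rounds,

$$R_A^T\le Lt_0+2LD\sum_{t\le T}r_t\le Lt_0+4LD\sqrt{T\log T}.$$

In (c), inequality (C.1) needs only the estimate in round $t$, which fails with probability at most $\delta/t^2$. Failures thus add at most $L\delta$ to the expected regret. $\square$

**Note on the Leader's Rule:** Line 3 of [LR24, Algorithm 1] also maximizes over the parameter in the fractile, whereas their proof uses the objective $a\bar b_a$. The extra maximization replaces $\bar b_a$ by another plug-in order over $\mathcal C^t$, so (C.1) covers both versions.

### C.2 Proof of Proposition 3.1

**The Instance:** Take $\theta^*=(3,1)$, $\sigma=1/2$ and $\mathcal A=\{1\}$. The riskless price is $2$, and $\mathfrak B(1)=1$. Let $\Theta_0=[2.9,3.1]\times[0.9,1.1]$. Its riskless prices lie in $[1.8,2.3]$, where $\Gamma_\theta$ is linear for all $\theta\in\Theta_0$. Use $x_t=(1,-p^t)$, $y_t=d^t$, $\lambda=1$, $X=3$ and $R=1/2$.

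Theorem 2 of [APS11] states that in the model of Section 3.1, without (E), with probability at least $1-\delta$,

$$\|\hat\theta^t-\theta^*\|_{V_t}\le R\sqrt{2\log\frac{1+tX^2/\lambda}{\delta}}+\sqrt\lambda\,\|\theta^*\|\quad\text{for all }t.$$

With the prior bound $\|\theta^*\|\le5$, the resulting confidence set is

$$\mathcal C^t=\{\theta\in\Theta_0:\|\theta-\hat\theta^t\|_{V_t}\le\beta_t\},\qquad \beta_t=\tfrac12\sqrt{2\log\tfrac{1+9t}{\delta}}+5.$$

If it is empty, the players use $\Theta_0$. We work on the event above. Since $\|\theta^*\|<4$, we have $\|\hat\theta^t-\theta^*\|_{V_t}\le\beta_t-1$. In particular $\theta^*\in\mathcal C^t$, so the overpricing $u_t=p^t-2$ lies in $[0,0.3]$. Let $U=\sum_{t\le T}u_t$.

**Overpricing Persists:** For $v=(-2,-1)$ we have $\langle x_s,v\rangle=u_s$, so $\|v\|_{V_t}^2\le5+U$ for $t\le T$. With $h=1/(10\sqrt{5+U})$, the point $\theta^*+hv$ therefore lies in $\mathcal C^t$. Since

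$$\mathcal H(\theta^*+hv)=3+\frac{h}{1-h}\ge3+h,$$

we get $u_t\ge h/2$ for all $t\le T$. Summing gives $U\sqrt{5+U}\ge T/20$, so $U=\Omega(T^{2/3})$.

**Overpricing Reduces Orders:** For $p\in[2,2.3]$, the quantile $z=Q(1-1/p)$ lies in $[0,1/4]$, where $f\ge1/2$. Its derivative $1/(p^2f(z))$ is at most $1/2$, so $Q(1-1/p^t)\le u_t/2$. Put $w_t=\|x_t\|_{V_t^{-1}}$. For any $\bar\theta\in\mathcal C^t$, the Cauchy–Schwarz inequality gives

$$b^t=\langle x_t,\bar\theta\rangle+Q(1-1/p^t)\le(1-u_t)+2\beta_tw_t+u_t/2.$$

Now $w_t\le3$ and $\prod_{t\le T}(1+w_t^2)=\det V_{T+1}\le(1+9T)^2$. Hence $\sum_{t\le T}w_t^2=\mathcal O(\log T)$, and $\sum_{t\le T}w_t=\mathcal O(\sqrt{T\log T})$. It follows that

$$R_A^T=\sum_{t\le T}(1-b^t)\ge\frac U2-\mathcal O(\sqrt T\log T)=\Omega(T^{2/3}).\qquad\square$$
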